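Claude

*Autonomous unpublished manuscript*

UDC 519.856

# Two-point online convex optimization with adversarially inexact values on an arbitrary convex set

**Abstract**

We consider non-smooth convex online and stochastic optimization on an arbitrary convex compact set $Q\subset\mathbb R^n$. At each step the current $M$-Lipschitz loss is evaluated at two points of $Q$, and an adversary who has seen the points changes each value by at most $\delta$. We construct a method whose average regret after $N$ steps is, up to logarithms,
$$Mw(Q)/\sqrt N+n\delta ,$$
where $w(Q)$ is the Gaussian width. For every convex body, $N\ge n$ and small $\delta$, this is the online minimax regret up to logarithms. Thus the noiseless rate, including the almost dimension-free rate on the simplex, survives noise of order $\varepsilon/n$, where $\varepsilon$ is the accuracy. The noise level need not be known.

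**Keywords:** gradient-free methods, two-point oracle, adversarial noise, online optimization, smoothing, chaining.

## 1. Introduction

A two-point gradient-free method [2–5] is judged by the number of oracle calls it needs and by the size of the non-random errors it can withstand. Bayandina, Gasnikov, Guliev and Lagunovskaya [1] considered losses that are $M$-Lipschitz in the Euclidean norm, with an $\ell_p$ prox-structure of radius $R$. They asked up to which noise level $\delta$ the noiseless complexity
$$N=\tilde O\big(n^{2/q}M^2R^2/\varepsilon^2\big),\qquad 1\le p\le 2,\quad 1/p+1/q=1, \tag{1}$$
persists, and proved that $\delta\sim\varepsilon^2/(MRn^{3/2})$ is admissible. The best published level known to us is $\varepsilon^2/(MR\sqrt n)$ [6, 7].

Simulated annealing [8] tolerates the level $\varepsilon/n$, which is linear in the accuracy. However, it treats one fixed function and takes about $n^{4.5}$ evaluations. On the Euclidean ball, no method with polynomially many calls tolerates much more than the larger of the last two levels [9, 10].

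We show that the level $\varepsilon/n$ costs only logarithmic factors in the number of calls, whatever the feasible set. This holds even when the losses change adversarially, the errors depend on the whole history, and all queries must be feasible. The result concerns oracle calls: the running time of the method is exponential in general.

Section 2 states the problem and the resulting estimates.

Section 3 describes entropic mirror descent on a tree of nets, a known construction (see [16]).

Section 4 contains the main new step, a multi-step minorant of a convex function with one increment for each level of the tree. It extends the one-step surrogate of Bubeck, Eldan and Lee [11] and of Lattimore and György [12]. The idea of paying for the smoothing error with curvature also comes from these works. In [12–14] the smoothing covariance is learned from Hessian estimates. As in [11], we compute it from the current weights, but we use an equation of Lewis type [15] and need no focus regions or restarts.

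Section 5 estimates all the increments from two inexact values and proves the main theorem. Section 6 removes the need to know $\delta$, and Section 7 gives the lower bounds.

## 2. Interpretation of the problem

As in [1], one may think of two partners who each try one strategy a day under the same conditions and then compare their losses. Here they cannot try inadmissible strategies, and both the conditions and the bookkeeping may be hostile.

Let $Q\subset\mathbb R^n$ be convex and compact, with Euclidean diameter $D>0$. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. Day $k=1,\dots,N$ proceeds as follows.

- The environment, knowing the past, chooses (possibly at random) a convex function $f_k:Q\to\mathbb R$ with $|f_k(x)-f_k(x')|\le M|x-x'|$.
- The method, using past answers and fresh randomness, chooses $x_k,x_k'\in Q$.
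- The oracle returns $f_k(x_k)$ and $f_k(x_k')$ with errors that may depend on everything so far, including both points.

The errors are at most $\delta$ in absolute value, except on days of *gross errors*, when they are arbitrary. The expected number of such days is at most $\alpha N$, where $\alpha\in[0,1]$. The main case is $\alpha=0$. The criterion is
$$\mathrm{Regret}=\max_{x_*\in Q}\ \mathbb E\,\frac1N\sum_{k=1}^N\Big(\frac{f_k(x_k)+f_k(x_k')}2-f_k(x_*)\Big).$$
In our methods $x_k$ and $x_k'$ have the same conditional law, so the upper bounds apply to each partner separately. The model of [1] is the special case $f_k=f(\cdot,\xi^k)$ with i.i.d. $\xi^k$ and errors $\delta(x,\xi^k)$.

Let $\mathcal R$ be the minimax regret, and put
$$w=w(Q)=\mathbb E\max_{x\in Q}\langle Z,x\rangle\ge \frac{D}{\sqrt{2\pi}},\qquad L=\lceil 2\log_2(2nN)\rceil .$$
Theorem 1 gives
$$\mathcal R\le CL^3\Big(\frac{Mw}{\sqrt N}+n\delta+\alpha MD\Big). \tag{2}$$
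Suppose that $N\ge n$ and that $Q$ contains a translate of the simplex $\mathcal S_R=\{x\ge0:\sum_i x_i\le R\}$. Every convex body does so for some $R>0$. Then Theorem 3 gives
$$\mathcal R\ge \frac cL\Big(\frac{Mw}{\sqrt N}+\min\Big\{n\delta,\frac{MR}{\sqrt n}\Big\}+\alpha MD\Big). \tag{3}$$

We note three consequences for $\alpha=0$.

**The setting of [1].** The solution lies in an $\ell_p$-ball of radius $\sqrt2R$ around the starting point. The intersection of $Q$ with this ball has $w\le CRn^{1/q}\sqrt{\ln 2n}$. Hence (1) holds for every $p\in[1,2]$ as soon as
$$\delta\le c\varepsilon/(nL^3).$$
Conversely, on the $\ell_p$-ball with $\varepsilon\le cMR/(L\sqrt n)$, noise of level $CL\varepsilon/n$ makes the accuracy $\varepsilon$ unattainable, even for a single deterministic function.

**The simplex.** For $Q=\mathcal S_R$ and all $n,N,\delta$, up to powers of $L$,
$$\mathcal R\asymp\min\big\{MR,\ MR/\sqrt N+n\delta\big\}.$$
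This follows from (2), Lemma 8 and the classical full-information lower bound $cMD/\sqrt N$. It holds in both the online and the stochastic model.

**Other norms.** Suppose the losses are $M$-Lipschitz in a norm $\|\cdot\|$ with $\|x\|\le|Tx|$ for a matrix $T$. A change of variables gives (2) with $w(TQ)$ in place of $w$, and the term $n\delta$ does not change. For $\ell_1$-Lipschitz losses on the $\ell_1$-ball, this yields $\tilde O(nM^2R^2/\varepsilon^2)$ calls at the noise level $c\varepsilon/(nL^3)$.

When $n\delta>MR/\sqrt n$, bounds (2) and (3) need not match. On the Euclidean ball, for example, the estimate of [7] is then better than (2). We do not determine $\mathcal R$ for general sets in that range.

In Sections 3–6 we rescale so that $M=D=1$, and we put $\gamma=2^{-L}\le(2nN)^{-2}$. For the analysis, each $f_k$ is extended to a convex 1-Lipschitz function on $\mathbb R^n$ by $x\mapsto\min_{a\in Q}\{f_k(a)+|x-a|\}$.

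## 3. Mirror descent on a tree of nets

For $j=0,\dots,L$, let $A_j$ be a maximal subset of $Q$ with pairwise distances greater than $2^{-j}$. It is a $2^{-j}$-net, and $A_0$ is a single point. Sudakov's inequality [18] gives
$$\ln|A_j|\le C4^jw^2. \tag{4}$$

A *node* of level $j$ is a sequence $u=(a_0,\dots,a_j)$ with $a_i\in A_i$ and $|a_i-a_{i-1}|\le3\cdot2^{-i}$. Its parent $u^-$ is obtained by deleting $a_j$. Every node of level $j<L$ has between $1$ and $|A_{j+1}|$ children. Nodes of level $L$ are *leaves*, and a leaf represents the point $a_L$. Choosing nearest points in the nets shows that every $x_*\in Q$ is within $\gamma$ of the point of some leaf.

Suppose that on day $k$ every non-root node $u$ receives a loss $\hat s_u^k$. Define weights, normalized to sum to one over the children of each node, and aggregated losses by
$$\pi_u^k\propto\exp\Big(-\eta_j\sum_{l<k}\hat S_u^l\Big),\qquad \hat S_u^k=\hat s_u^k+\sum_{u'\text{ child of }u}\pi_{u'}^k\hat S_{u'}^k,\qquad \eta_j=\frac{4^jw}{K\sqrt N}. \tag{5}$$
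Here $j$ is the level of $u$, and $K$ is chosen in Section 5.

Let $\bar\pi_u$ be the product of the weights on the path from the root to $u$. This is the probability that a random descent visits $u$. For a path $u_1,\dots,u_L$ ending in a leaf, and any family of numbers $s=(s_u)$, write
$$\mathcal G(s)=\sum_u\bar\pi_us_u-\sum_{j=1}^Ls_{u_j}.$$
Sums over $u$ always run over the non-root nodes.

**Lemma 1 (cf. [16]).** *Suppose that $|\hat s_u^k|\le\omega_kK2^{-j}$ at all nodes of level $j$, for every $j$ and $k$. Then for every path*
$$\sum_{k=1}^N\mathcal G^k(\hat s^k)\le CLKw\sqrt N\,\Big(1+\frac1N\sum_{k=1}^N\omega_k^2\Big).$$

*Proof.* By (5) and telescoping, with $u_0$ the root,
$$\mathcal G(\hat s)=\sum_{j=1}^L\Big(\sum_{u:\,u^-=u_{j-1}}\pi_u\hat S_u-\hat S_{u_j}\Big).$$
Exponential weights with step $\eta$ on $m$ experts has regret at most $\eta^{-1}\ln m+\frac\eta8\sum_kc_k^2$, provided the losses of day $k$ lie in an interval of length $c_k$ (Hoeffding's lemma; see [17, §2.2]). At level $j$ we have $|\hat S_u^k|\le2\omega_kK2^{-j}$. Apply this bound at each of the $L$ levels and use (4). ∎

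## 4. Smoothing the problem

Fix a day and omit its index. Let $y_u\in Q$ be the mean of the point reached by a random descent from $u$, and let $y$ be this mean at the root. Put $\Delta_u=y_u-y_{u^-}$. These are martingale differences, and
$$\sum_{u:\,u^-=u'}\pi_u\Delta_u=0,\qquad \sum_u\bar\pi_u|\Delta_u|^2\le1,\qquad |\Delta_u|\le12\cdot2^{-j}\ \text{ at level }j. \tag{6}$$
The last bound holds because all leaves below $u^-$ are within $6\cdot2^{-j}$ of its last point.

For a matrix $\Sigma\succ0$ write $\|x\|_\Sigma=|\Sigma^{-1/2}x|$. Let $\rho_u$ be the sum of $\|\Delta_{u'}\|_\Sigma$ over the path from the root to $u$, including $u$. Put
$$\lambda_u=\frac{1}{2L^{3/2}(1+\rho_u)}.$$
These numbers lie in $(0,1)$ and do not increase along a path. We choose $\Sigma$ as a solution of
$$\Sigma=\gamma^2I+\frac18\sum_u\bar\pi_u\lambda_u\Delta_u\Delta_u^\top . \tag{7}$$
Here $\lambda_u$ depends on $\Sigma$, while the loss function does not appear.

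**Lemma 2.** *Equation (7) has a solution with $\gamma^2I\preceq\Sigma\preceq I/2$, and this solution satisfies*
$$\sum_u\bar\pi_u\|\Delta_u\|_\Sigma\le17nL^{5/2}. \tag{8}$$

*Proof.* By (6), the right side of (7) maps the compact convex set $\{\gamma^2I\preceq\Sigma\preceq I/2\}$ continuously into itself. Brouwer's theorem gives a fixed point. We take the lexicographically smallest one, which is a measurable choice.

Let $\rho$ be the value of $\rho_u$ at the leaf of a random descent. The left side of (8) equals $\mathbb E\rho$. Multiply (7) by $\Sigma^{-1}$, take the trace, and apply the Cauchy–Schwarz inequality along each path:
$$n\ge\frac18\sum_u\bar\pi_u\lambda_u\|\Delta_u\|_\Sigma^2\ge\frac1{16L^{5/2}}\,\mathbb E\frac{\rho^2}{1+\rho}\ge\frac{\mathbb E\rho-1}{16L^{5/2}}.\qquad∎$$

Next we contract the tree. Set $v_u=y$ at the root and $v_u=v_{u^-}+\lambda_u\Delta_u$ elsewhere. Each step has $\|\cdot\|_\Sigma$-length at most $1/(2L^{3/2})$, so
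$$\|v-y\|_\Sigma\le\frac1{2\sqrt L}\qquad\text{for all }v\in[v_{u^-},v_u]. \tag{9}$$
For a convex 1-Lipschitz function $f$ on $\mathbb R^n$, define
$$F(x)=\mathbb Ef(x+\Sigma^{1/2}Z),\qquad s_u=\frac{F(v_u)-F(v_{u^-})}{\lambda_u}.$$
The numbers $s_u$ involve $F$ only near $y$. The next lemma shows that they still control the loss at distant points.

**Lemma 3.** *Let $G$ be convex, let $1\ge\lambda_1\ge\dots\ge\lambda_m>0$, and let $v_j=v_{j-1}+\lambda_j\Delta_j$. Then*
$$G\Big(v_0+\sum_{j=1}^m\Delta_j\Big)\ge G(v_0)+\sum_{j=1}^m\frac{G(v_j)-G(v_{j-1})}{\lambda_j}.$$

*Proof.* Put $\lambda_0=1$, $r_j=\sum_{i\ge j}\Delta_i$, and
$$T_j=\frac{G(v_{j-1}+\lambda_{j-1}r_j)-G(v_{j-1})}{\lambda_{j-1}}.$$
By convexity, this quotient does not increase when $\lambda_{j-1}$ is replaced by $\lambda_j$. Since $v_{j-1}+\lambda_jr_j=v_j+\lambda_jr_{j+1}$, we obtain
$$T_j\ge T_{j+1}+\frac{G(v_j)-G(v_{j-1})}{\lambda_j}.$$
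Sum over $j$ and use $T_{m+1}=0$. ∎

Let $\Lambda_h(z)=\exp(\langle h,z\rangle-|h|^2/2)$ denote the density of $\mathcal N(h,I)$ with respect to $\mathcal N(0,I)$.

**Lemma 4 (cf. [12]).** *If $\|v-v'\|_\Sigma\le1/(2\sqrt L)$, then*
$$\nabla^2F(v)\preceq2\nabla^2F(v')+2\gamma\Sigma^{-1}.$$

*Proof.* By mollification we may assume that $f$ is smooth. The function $\phi(z)=f(v'+\Sigma^{1/2}z)$ is convex and 1-Lipschitz. For a unit vector $e$, let $\psi=\partial_e^2\phi\ge0$. For every $h$, Gaussian integration by parts gives
$$\mathbb E\,\psi(Z)\Lambda_h(Z)=\mathbb E\,\partial_e\phi(h+Z)\langle e,Z\rangle\le1.$$
Take $h=\Sigma^{-1/2}(v-v')$, so that $|h|^2\le1/(4L)$. Pointwise,
$$\Lambda_h\le2+2^{1-2L}\Lambda_h^{2L}\le2+2^{1-2L}e^{L/2}\Lambda_{2Lh}\le2+2\gamma\Lambda_{2Lh}.$$
Hence $\mathbb E\psi(h+Z)\le2\,\mathbb E\psi(Z)+2\gamma$. This is the assertion in the coordinates $z$. ∎

**Lemma 5.** *For every convex 1-Lipschitz $f$ and every path, whose leaf represents a point $a$,*
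$$F(y)-f(a)\le\mathcal G(s)+8n\gamma. \tag{10}$$
*Moreover,*
$$\mathbb E\,\mathrm{dist}(y+\Sigma^{1/2}Z,\,Q)\le8n\gamma. \tag{11}$$

*Proof.* The function $G(x,\theta)=\mathbb Ef(x+\theta\Sigma^{1/2}Z)$ is jointly convex. It satisfies
$$G(x,0)=f(x),\qquad G(x,1)=F(x),\qquad \partial_\theta G(x,1)=\operatorname{tr}(\Sigma\nabla^2F(x)).$$
Apply Lemma 3 from the point $(y,1)$. Use the increments $(\Delta_{u_j},0)$ with coefficients $\lambda_{u_j}$, followed by the increment $(0,-1)$ with a coefficient tending to zero. Writing $H=\nabla^2F(y)$ and using (9) and Lemma 4, we get
$$F(y)+\sum_js_{u_j}-f(a)\le\operatorname{tr}\big(\Sigma\nabla^2F(v_{u_L})\big)\le2\operatorname{tr}(\Sigma H)+2n\gamma. \tag{12}$$

Lemma 4 also gives $\nabla^2F\succeq H/2-\gamma\Sigma^{-1}$ on all the segments in (9). Therefore
$$s_u\ge\langle\nabla F(v_{u^-}),\Delta_u\rangle+\frac{\lambda_u}2\,\Delta_u^\top\big(H/2-\gamma\Sigma^{-1}\big)\Delta_u.$$
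Sum with the weights $\bar\pi_u$. The linear terms cancel by (6), and (7) yields
$$\sum_u\bar\pi_us_u\ge4\operatorname{tr}\big[(H/2-\gamma\Sigma^{-1})(\Sigma-\gamma^2I)\big]\ge2\operatorname{tr}(\Sigma H)-2\gamma^2\operatorname{tr}H-4n\gamma.$$
Also
$$\operatorname{tr}H=\mathbb E\langle\nabla f(y+\Sigma^{1/2}Z),\Sigma^{-1/2}Z\rangle\le\sqrt n/\gamma.$$
Together with (12), these bounds prove (10).

Finally, apply (10) to $f=\mathrm{dist}(\cdot,Q)$, which vanishes at all leaves. Average over a random descent. The mean of $\mathcal G(s)$ is zero, and (11) follows. ∎

## 5. Reduction to the inexact two-point oracle

We may assume that $\delta\ge1/(nN)$, since raising $\delta$ to this value affects only the constant in (2).

For $b=1,\dots,L$, let $P_b$ be the spectral projector of $\Sigma^{1/2}$ for the interval $[2^{-b},2^{1-b})$. By Lemma 2, $\sum_bP_b=I$. Each day, draw independently $z,\bar z\sim\mathcal N(0,I)$, a uniform $t\in[0,1]$ and a uniform $b\in\{1,\dots,L\}$. Put
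$$x=y+\Sigma^{1/2}z,\qquad x'=x+\Sigma^{1/2}P_b(\bar z-z). \tag{13}$$
Both points have the law $\mathcal N(y,\Sigma)$. The method queries their Euclidean projections $\Pi x,\Pi x'$ onto $Q$.

Let $\tilde d$ be the first answer minus the second, and let $d=f(x)-f(x')$. For every non-root node define
$$h_u=\Sigma^{-1/2}(v_{u^-}+t\lambda_u\Delta_u-y),\qquad W_u=L\,\Lambda_{h_u}(z)\,\langle z-h_u,\ P_b\Sigma^{-1/2}\Delta_u\rangle .$$
Up to and including (15), expectations and probabilities are conditional on the past and on the current loss $f$.

**Lemma 6.** *For an absolute constant $C_1$,*
$$\mathbb E[dW_u]=s_u,\qquad \mathbb E|W_u|\le\sqrt L\,\|\Delta_u\|_\Sigma,\qquad \big(\mathbb E|dW_u|^L\big)^{1/L}\le C_1L^2|\Delta_u|.$$

*Proof.* Fix $b$ and $t$. The point $x'$ does not depend on $P_bz$, and the mean of $W_u$ over $P_bz$ is zero. Hence $\mathbb E[f(x')W_u]=0$. Differentiating the Gaussian density gives
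$$\mathbb E\big[f(x)\Lambda_h(z)(z-h)\big]=\Sigma^{1/2}\nabla F(y+\Sigma^{1/2}h).$$
Averaging over $b$ and $t$, we obtain
$$\mathbb E[dW_u]=\int_0^1\langle\nabla F(v_{u^-}+t\lambda_u\Delta_u),\Delta_u\rangle\,dt=s_u.$$

By a change of measure and the Cauchy–Schwarz inequality,
$$\mathbb E|W_u|\le\sum_b|P_b\Sigma^{-1/2}\Delta_u|\le\sqrt L\,\|\Delta_u\|_\Sigma.$$

For the last claim, again fix $b$ and $t$. We bound the moment norms of order $3L$ of the three random factors in $dW_u$.

- Given $(I-P_b)z$, the variable $d$ is the difference of two independent copies of a $2^{1-b}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration [18], its norm is at most $C2^{-b}\sqrt L$.
- By (9), $|h_u|^2\le1/(4L)$. So the norm of $\Lambda_{h_u}(z)$ is $e^{(3L-1)|h_u|^2/2}\le e^{3/8}$.
- The inner product has norm at most $C\sqrt L\,|P_b\Sigma^{-1/2}\Delta_u|\le C\sqrt L\,2^b|\Delta_u|$.

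Hölder's inequality completes the proof. ∎

Lemma 6 separates the two sources of error. The random fluctuation is governed by the Euclidean length of $\Delta_u$, which Lemma 1 converts into the Gaussian width. The sensitivity to oracle errors is governed by $\|\Delta_u\|_\Sigma$, which (8) controls only on average. To protect every individual path, we bias the estimates downwards.

Put $K=24C_1L^2$, and let $[\,\cdot\,]_j$ denote truncation to $[-K2^{-j},K2^{-j}]$. A node of level $j$ receives the loss
$$\hat s_u=\big[\tilde dW_u-4\delta|W_u|\big]_j. \tag{14}$$

**Lemma 7.** *Let $\alpha'$ be the probability of a gross error on the current day, and let $\beta=9/N+2\alpha'$. Then at every node of level $j$*
$$s_u-8\delta\sqrt L\,\|\Delta_u\|_\Sigma-K2^{-j}\beta\ \le\ \mathbb E\hat s_u\ \le\ s_u+K2^{-j}\beta.$$

*Proof.* Write $K_j=K2^{-j}$. By Lemma 6 and (6), $\mathbb E|dW_u|^L\le(K_j/2)^L$. Consequently,
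$$\big|\mathbb E[dW_u]_j-s_u\big|\le K_j^{1-L}\,\mathbb E|dW_u|^L\le K_j\gamma .$$

By (11) and Markov's inequality, each of $x,x'$ is farther than $\delta$ from $Q$ with probability at most $8n\gamma/\delta\le2/N$. Hence $|\tilde d-d|\le4\delta$ outside an event of probability $4/N+\alpha'$. Truncation is monotone and 1-Lipschitz, so outside that event
$$[dW_u]_j-8\delta|W_u|\le\hat s_u\le[dW_u]_j.$$
On that event, $|\hat s_u-[dW_u]_j|\le2K_j$. Take expectations and use Lemma 6 and $\gamma\le1/N$. ∎

The proof uses only the size of the oracle errors, so they may depend on anything.

Now fix $x_*\in Q$ and a path whose leaf is within $\gamma$ of $x_*$. By (11), $\mathbb Ef(\Pi x)\le F(y)+8n\gamma$. Combining (10), Lemma 7 and (8), we obtain
$$\mathbb Ef(\Pi x)-f(x_*)\le\mathbb E\,\mathcal G(\hat s)+136L^3n\delta+2K\beta+17n\gamma. \tag{15}$$
The same bound holds for $\Pi x'$.

Average (15) over the days and take full expectations. By Lemma 1 with $\omega_k=1$, the first term contributes at most $CL^3w/\sqrt N$. The last two terms contribute at most $CL^2(\alpha+1/N)$. Since $w\ge1/\sqrt{2\pi}$, restoring $M$ and $D$ gives the main result.

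**Theorem 1.** *Let $Q\subset\mathbb R^n$ be any convex compact set. Consider the method that updates the weights by (5) and (14), chooses $\Sigma$ by (7), and queries the projections of the points (13). For every $N\ge1$, and against every environment and oracle of Section 2,*
$$\mathrm{Regret}\le CL^3\Big(\frac{Mw(Q)}{\sqrt N}+n\delta\Big)+CL^2\alpha MD .$$
*All queries lie in $Q$, and the method does not use $\alpha$.*

## 6. Unknown noise level

Let $\alpha=0$. We run $L$ copies of the method, with noise parameters $\delta_i=2^i/(nN)$ for $i=1,\dots,L$, and choose among them by a rule of the Exp3.P type [19]. Combining bandit algorithms to adapt to misspecification is a known device [20, 21].

Let $B=CL^3w\sqrt N$ be the factor in front of the bracket in Lemma 1, and put $\kappa=2B/N$. The regret never exceeds 1, so we may assume that $\delta\le1$ and $L\kappa\le1/2$. On day $k$ set
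$$\nu_i^k=(1-L\kappa)\tilde\nu_i^k+\kappa,\qquad \tilde\nu_i^k\propto\exp\Big(-\frac\kappa7\sum_{l<k}\hat c_i^l\Big).$$
Draw an index $i_k\sim\nu^k$ and toss a fair coin.

- On heads, copy $i_k$ makes its two queries, and its losses (14) are multiplied by $2/\nu_{i_k}$. The other copies receive zero losses.
- On tails, one query is generated by copy $i_k$ and the other by a copy drawn independently from $\nu^k$. All copies receive zero losses.

With $\tilde d$ the difference of the two answers, put
$$\hat c_i=\frac{2\tilde d}{\nu_i}\,\mathbf 1\{\text{tails},\ i_k=i\}-\frac\kappa{\nu_i}.$$

Let $c_i$ be the conditional expected loss of a query of copy $i$. Each actual query has conditional expected loss $\bar c=\sum_i\nu_ic_i$. Since $|\tilde d|\le3$, conditionally on the past and on $f_k$,
$$\big|\mathbb E\hat c_i-(c_i-\bar c-\kappa/\nu_i)\big|\le2\delta,\qquad |\hat c_i|\le7/\kappa,\qquad \mathbb E\hat c_i^2\le36/\nu_i+2.$$
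Moreover, $\tilde\nu_i\le2\nu_i$ and $|\sum_i\tilde\nu_ic_i-\bar c|\le L\kappa$.

When $\eta|\hat c_i|\le1$, exponential weights has regret at most $\eta^{-1}\ln L+\eta\sum_{k,i}\tilde\nu_i^k(\hat c_i^k)^2$ (see [17]). With $\eta=\kappa/7$, this gives for every $i$
$$\mathbb E\sum_k(\bar c^k-c_i^k)\le C\Big(\frac{\ln L}\kappa+L\kappa N+\delta N\Big)-\kappa\,\mathbb E\sum_k\frac1{\nu_i^k}.$$

Take the least $i$ with $\delta_i\ge\delta$, so that $\delta_i\le2\delta+2/(nN)$. The losses of this copy carry the factor $\omega_k=(2/\nu_i^k)\mathbf 1\{\text{heads},\,i_k=i\}$. Its conditional mean is 1, and its conditional second moment is $2/\nu_i^k$. Apply (15) conditionally on the event $\{\text{heads},\,i_k=i\}$, and then apply Lemma 1:
$$\mathbb E\sum_k\big(c_i^k-f_k(x_*)\big)\le B+\kappa\,\mathbb E\sum_k\frac1{\nu_i^k}+CL^3n\delta_iN+CL^2 .$$
When the last two inequalities are added, the sums of $1/\nu_i^k$ cancel. This proves the following.

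**Theorem 2.** *For $\alpha=0$, the combined method, which uses only $Q$, $M$ and $N$, satisfies simultaneously for all $\delta\ge0$*
$$\mathrm{Regret}\le CL^4\frac{Mw(Q)}{\sqrt N}+CL^3n\delta .$$

## 7. Lower bounds

Let $x_0$ be the midpoint and $e$ the unit direction of a diameter of $Q$. Consider the two environments $f_k(x)=\pm M\xi_k\langle e,x-x_0\rangle$, with an oracle that always answers zero. The method behaves identically in both, so its two regrets sum to $MD\,\mathbb E\xi_k$. Taking independent Bernoulli variables $\xi_k$ with mean $\alpha$, or taking $\xi_k\equiv\min\{1,2\delta/(MD)\}$, gives
$$\mathcal R\ge\alpha MD/2,\qquad \mathcal R\ge\min\{\delta,MD/2\}. \tag{16}$$

The next lemma follows the hiding scheme of [9, 10], with a family of functions suited to the simplex.

**Lemma 8.** *If $Q\supset\mathcal S_R$, then*
$$\mathcal R\ge(c/L)\min\{n\delta,MR/\sqrt n\}.$$
*If $Q=\mathcal S_R$, the factor $\sqrt n$ can be omitted. A single deterministic loss with a fixed error function suffices.*

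*Proof.* Let $m=\lceil\log_2(16N)\rceil\le3L$. If $n<8m$, use (16). Otherwise, let $S$ be a uniformly random set of $m$ coordinates. Write $x^+,x^-$ for the positive and negative parts of $x$, and put
$$g_0(x)=\|x^-\|_1,\qquad g_S(x)=\|x^-\|_1-\min_{i\in S}x_i^+ .$$
The function $g_S$ is convex, because
$$g_S(x)=\sum_{i\notin S}x_i^-+\max_{\emptyset\ne A\subset S}\Big(-\sum_{i\in A}x_i\Big).$$
Define
$$f_S=a\max\{g_S,\|x\|_1-2R\},\qquad f_0=a\max\{g_0,\|x\|_1-2R\}\ge0.$$
The function $f_S$ is $a\sqrt n$-Lipschitz. On $\mathcal S_R$ it equals $-a\min_{i\in S}x_i$ and is $a$-Lipschitz. Take $a=\min\{n\delta/(4R),M/\sqrt n\}$, omitting $\sqrt n$ if $Q=\mathcal S_R$. At the point $(R/m)\mathbf 1_S$ we have $f_S=-aR/m$.

Fix $x$. If $\|x^+\|_1\ge2R$, then $f_S(x)=f_0(x)$. Otherwise fewer than $n/2$ coordinates of $x$ exceed $4R/n$. In both cases, with probability at least $1-2^{-m}$ over $S$,
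$$0\le f_0(x)-f_S(x)\le4aR/n\le\delta. \tag{17}$$

Let the oracle answer $f_0(x)$ when (17) holds, and $f_S(x)$ otherwise. Consider a reference run of the method in which all answers are given by $f_0$. With probability at least $1-2N2^{-m}\ge7/8$, inequality (17) holds at all its queries. The actual run then coincides with the reference run, and every query has loss at least $-4aR/n\ge-aR/(2m)$.

In every run the losses are at least $\min_Qf_S$. Hence the regret, averaged over $S$, is at least $7aR/(16m)$. ∎

On $\ell_p$-balls, lower bounds for the first term of (2) are known in the stochastic model [3, 5]. For completeness we give a short online argument for an arbitrary set. Its environment subtracts the posterior mean from a hidden signal, as the insider does in Kyle's model [22].

**Lemma 9.** *If $N\ge n$, then $\mathcal R\ge cMw/\sqrt{LN}$, even for $\delta=\alpha=0$.*

*Proof.* Let $\tau=1/(2\sqrt N)$, let $\theta\sim\mathcal N(0,\tau^2I)$, and let $X$ maximize $\langle\theta,\cdot\rangle$ on $Q$. Condition on the random seed of the method. We first use the unbounded losses $-\langle g_k,x\rangle$, where
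$$g_k=\theta-\mu_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,V_k).$$
Here $\mathcal N(\mu_k,S_k)$ is the posterior law of $\theta$ given the past answers, so $S_k\preceq\tau^2I$. The noise $\xi_k$ is drawn afresh, with a covariance $V_k$ that depends on those answers as follows.

Write $\mathbb E_k$ for the posterior expectation, and let $T_k=\mathbb E_k[(\theta-\mu_k)X^\top]S_k$. Let $T_k^+$ be the positive part of the symmetric part of $T_k$, and let $P$ be the projector onto its range. Then
$$\operatorname{tr}T_k^+=\mathbb E_k\langle X,S_kP(\theta-\mu_k)\rangle\le\tau^3w,$$
since $S_kP(\theta-\mu_k)$ is a centred Gaussian vector with covariance at most $\tau^6I$. Put $V_k=T_k^+/(\tau^3w)$.

Let $U$ be the matrix whose columns are the two queries, and put $G_k=U\big(U^\top(S_k+V_k)U\big)^\dagger U^\top$. Then
$$\mu_{k+1}=\mu_k+S_kG_kg_k,\qquad G_k\succeq0,\qquad \operatorname{tr}(G_kV_k)\le2.$$
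Both queries have zero expected loss. So the expected regret of day $k$ against $X$ is $r_k=\mathbb E\langle\theta-\mu_k,X\rangle$. We have $r_1=\tau w$ and
$$r_k-r_{k+1}=\mathbb E\operatorname{tr}(G_kT_k)\le\tau^3w\,\mathbb E\operatorname{tr}(G_kV_k)\le2\tau^3w .$$
Thus $r_k\ge\tau w/2=w/(4\sqrt N)$ for all $k\le N$.

It remains to enforce the Lipschitz condition. Given the past answers, $g_k$ is centred Gaussian with $\mathbb E_k|g_k|^2\le n\tau^2+1\le2$. For a large constant $C$, the probability that some $|g_k|$ exceeds $C\sqrt L$ is therefore at most $10^{-4}/N$. Replace all losses by zero from the first such day on. By the Cauchy–Schwarz inequality, this changes the average regret by at most $D\sqrt{2\cdot10^{-4}/N}\le w/(8\sqrt N)$.

Finally, multiply the losses by $M/(C\sqrt L)$, average over the seed, and fix a value of $\theta$ at which the regret is at least its mean. ∎

Together, (16) and Lemmas 8 and 9 give the converse to Theorem 1.

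**Theorem 3.** *If $N\ge n$ and $Q$ contains a translate of $\mathcal S_R$, then (3) holds. In particular, for $\delta\le MR/n^{3/2}$,*
$$\frac cL\ \le\ \frac{\mathcal R}{Mw(Q)/\sqrt N+n\delta+\alpha MD}\ \le\ CL^3 .$$
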